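# A Subspace Trust Region Method with Sharp Rates for the Whole Gradient Sequence on Hölder Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Wen and Yuan proved that the gradients generated by their subspace trust region method tend to zero if the objective is convex, bounded below and has a bounded Hessian. We change the subspace and the acceptance test, and obtain a descent method for which this conclusion holds, with a rate, whenever the objective is convex and bounded below and its gradient is uniformly continuous on the initial level set. If the gradient is Hölder continuous there with exponent $\nu\in(0,1]$, the $k$-th computed gradient is $O(k^{-3\nu/(2+2\nu)})$ for every $k$. For a bounded Hessian this is $O(k^{-3/4})$. One parameter trades this rate against the rate of the smallest gradient. The method needs neither $\nu$ nor any constant of the problem. For every $\nu$, these dimension-free rates cannot be improved by methods whose steps lie in the span of the computed gradients.

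**Keywords:** subspace method, trust region techniques, convex optimization, Hölder continuous gradient, worst case complexity

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is convex and $n$ is so large that only a few vectors can be stored.

Wang, Wen and Yuan [1] solve (1.1) by trust region steps in the subspace spanned by the current gradient and the last $m$ steps and gradient differences. Trial steps are judged by function values, and the gradient is computed only at accepted points. We keep this convention: **the iterates $x_k$ are all the points at which the gradient $g_k=\nabla f(x_k)$ is computed.** Theorem 3.1 of [1] states that $g_k\to0$ if $f$ is convex, bounded below and twice continuously differentiable, with a bounded Hessian on the initial level set. It gives no rate, and [1] leaves open how the subspace should best be chosen.

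Limited memory trust region methods have since been analyzed in [2; 3]. Quasi-Newton information and subspace minimization do not by themselves give fast worst case rates. For convex functions with Lipschitz gradient that are bounded below, BFGS with a Wolfe line search gives $\min_{i\le k}\|g_i\|=O(k^{-1/2})$, and this is sharp [4]. Exact minimization over a fixed window of gradients and steps is not accelerated on strongly convex functions [5].

On the class considered in [4], the method of Kim and Fessler [6] reaches a gradient of order $k^{-1}$ at the end of a run of prescribed length $k$. This order is optimal [7], and parameter-free methods for gradient minimization are given in [8]. Hölder continuous derivatives are treated in [9] for function values and in [10] for gradient norms. These gradient bounds concern a selected point, whereas the theorem of [1] concerns the whole sequence.

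For the whole sequence, the best rate known to us on that class is the $O(k^{-1/2})$ of gradient descent [11, Lemma 2.1]. Diakonikolas and Wang [11] conjectured that nonadaptive methods that do not know the horizon cannot improve it. It has since been shown that such methods can do better for most $k$, but not for all $k$ [12; 13].

In this paper we show that rejecting trial steps by function values overcomes this barrier, and we determine by how much. We also remove the bound on the Hessian. Denote

$$\Omega=\{x: f(x)\le f(x_0)\},\qquad D=f(x_0)-\inf f .$$

**Assumption 1.1.** *The function $f:\mathbb R^n\to\mathbb R$ is convex, differentiable and bounded below, and*

$$\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)\quad\text{for all }x,y\in\Omega,$$

*where $\omega$ is continuous and strictly increasing on $[0,\infty)$ and $\omega(0)=0$.*

Such an $\omega$ exists whenever $\nabla f$ is uniformly continuous on $\Omega$, in particular whenever $\Omega$ is bounded. No minimizer is required. The *Hölder case* is $\omega(r)=Mr^\nu$ with $0<\nu\le1$, and the hypotheses of [1] imply it with $\nu=1$.

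Our method has one parameter $\theta\in[1,3/2]$. In the Hölder case we prove

$$\|g_k\|=O(k^{-\alpha}),\qquad \min_{i\le k}\|g_i\|=O(k^{-\beta}),$$

where

$$\alpha=\frac{\theta\nu}{1+\nu},\qquad \beta=\frac32-\frac{\theta}{1+\nu}.\tag{1.2}$$

For $\nu=1$, the choice $\theta=3/2$ gives $\|g_k\|=O(k^{-3/4})$. The choice $\theta=1$ gives a descent method with the order of gradient descent at every iterate and the order of [6] at the best iterate. Section 4 shows that, for every $\nu$, neither exponent in (1.2) can be increased while the other is kept, as long as the steps lie in the span of the gradients and the bounds are independent of $n$. The upper bounds are proved for the new method, not for the unmodified algorithm of [1].

Several ingredients are classical. Least norm combinations of gradients and their linearization errors come from conjugate subgradient and bundle methods [14; 15; 16]. Our damping step has Polyak's step length [17]. Adapting to $\nu$ through a tolerance on function values is the idea of [9], and our sequence of shorter and shorter cycles resembles the accumulative regularization of [8]. The examples use the technique of revealing coordinates gradually [18; 7].

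## 2 The Algorithm

Let $\partial_\delta f(x)$ be the set of vectors $v$ such that

$$f(y)\ge f(x)-\delta+v^T(y-x)\quad\text{for all }y .$$

It is empty if $\delta<0$. At the current point $x$, denote the error of the linear model with slope $v$ by

$$h_v(s)=f(x+s)-f(x)-v^Ts .$$

The definitions give

$$v\in\partial_\delta f(x)\ \Longrightarrow\ v\in\partial_{\delta+h_v(s)}f(x+s).\tag{2.1}$$

A convex combination of vectors $v_i\in\partial_{\delta_i}f(x)$ lies in $\partial_\delta f(x)$, where $\delta$ is the same combination of the $\delta_i$.

Our subspace is spanned by two convex combinations $p$ and $q$ of earlier gradients. The vector $q$ is made as short as possible. The vector $p$ is kept in $\partial_b f(x)$ for a tolerance $b$, so it stays close to $g=\nabla f(x)$. The trust region subproblem is

$$\min\ v^Ts\quad\text{s.t.}\quad s\in\operatorname{span}\{p,q\},\ \ \|s\|\le\Delta,\tag{2.2}$$

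with $v=q$ or $v=p-q$, and its solution is $-\Delta v/\|v\|$. Steps with $v=q$ reduce $f$ and $\|q\|$. Steps with $v=p-q$ prevent the gradient from drifting away from $q$.

For $v=q$ we choose the radius by the size of the model error. Put

$$s(\Delta)=-\Delta q/\|q\|,\qquad h(\Delta)=h_q(s(\Delta)),\qquad \eta(\Delta)=\min\{b,\ \Delta\|q\|/2\}.$$

**Algorithm 2.1.** Choice of the Radius

**Step 0:** *Given $x$, $g$, $b>0$ and $q\ne0$ with $q^Tg\ge\|q\|^2$. Set $\Delta=b/\|g\|$, $\Delta_l=0$, $\Delta_u=\infty$.*

**Step 1:** *If $h(\Delta)\le-b$, return $s(\Delta)$ as a **short step**. If $\eta(\Delta)/2\le h(\Delta)\le\eta(\Delta)$, return $s(\Delta)$ as a **regular step**.*

**Step 2:** *Set $\Delta_l=\Delta$ if $h(\Delta)<\eta(\Delta)/2$, and $\Delta_u=\Delta$ otherwise. Replace $\Delta$ by $2\Delta$ if $\Delta_u=\infty$, and by $(\Delta_l+\Delta_u)/2$ otherwise. Go to Step 1.*

A cycle works with a fixed tolerance and takes at most $L$ regular steps.

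**Algorithm 2.2.** One Cycle

**Step 0:** *Given $x$, $g$, $b>0$, $\tau>0$, $\chi\ge0$ and an integer $L\ge1$. Set $p=q=g$, $\delta=0$, $l=0$.*

**Step 1:** *Let $w=p-q$. If $\delta\ge2b$ and $\|w\|>\chi$, try $s=-bw/\|w\|^2$. If this trial is made and $h_p(s)\le b/2$, accept $s$ as a **damping step**, set*

$$\mu=\max\{0,h_p(s)\}/b,\qquad \delta\leftarrow\delta-b/2,$$

*and go to Step 4.*

**Step 2:** *If $l=L$ or $\|q\|\le\tau$, end the cycle.*

**Step 3:** *Compute $s$ by Algorithm 2.1. Set $\mu=1$ and $\delta\leftarrow\delta+h_q(s)$. If $s$ is regular, set $l\leftarrow l+1$.*

**Step 4:** *Set $x\leftarrow x+s$, which is the next iterate, and compute $g=\nabla f(x)$. Set $p\leftarrow p+\mu(g-p)$. Then replace $q$ by the point of least norm in $\operatorname{conv}\{q,p,g\}$. Go to Step 1.*

The weight $\mu$ in Step 1 is what lets us dispense with a Lipschitz gradient. Without that property, a short gradient step can increase the norm of the gradient. We mix into $p$ only about as much of the new gradient as is needed to restore $p\in\partial_bf(x)$, and by (3.7) below such increases cannot accumulate.

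**Algorithm 2.3.** Subspace Trust Region Algorithm with Two Aggregate Gradients

**Step 0:** *Given $x_0$ and $\theta\in[1,3/2]$. Find $\Delta>0$ such that $x_1=x_0-\Delta g_0/\|g_0\|$ satisfies the Goldstein condition*

$$\tfrac12\Delta\|g_0\|\le f(x_0)-f(x_1)\le\tfrac34\Delta\|g_0\|.\tag{2.3}$$

*Set $x=x_1$, $g=g_1$, $N=1$.*

**Step 1:** *Set $E=f(x_0)-f(x)$, $\tau=\|g_0\|N^{-3/2}$, $\chi=0$, $J=\lfloor N^{1/4}\rfloor$.*

**Step 2:** *For $j=0,\dots,J$, run Algorithm 2.2 from the current point with*

$$b=b_j=\frac{E}{40\cdot4^jN^\theta},\qquad L=L_j=\Big\lceil\frac{N}{(j+1)^2}\Big\rceil,\tag{2.4}$$

*and then set $\chi$ equal to the final value of $\|q\|$.*

**Step 3:** *Set $N\leftarrow2N$ and go to Step 1.*

The algorithm stops as soon as a computed gradient is zero. Step 0 can be carried out by Algorithm 2.1 with $q=g_0$, $b=\infty$ and any initial radius. We call one pass through Steps 1 and 2 a *stage*. The storage and the work per iteration, apart from the evaluations, are $O(n)$.

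## 3 Convergence

Define the function $R$ by

$$R(r\omega(r))=\omega(r),\qquad r\ge0 .$$

Both $R(b)$ and $b/R(b)$ increase with $b$, and $R(b)\to0$ as $b\to0$. Moreover,

$$\omega\big(b/R(b)\big)=R(b),\qquad R(tb)\le tR(b)\quad(t\ge1).\tag{3.1}$$

In the Hölder case,

$$R(b)=M^{1/(1+\nu)}b^\rho,\qquad \rho=\frac{\nu}{1+\nu},$$

so $R(D)=\sqrt{MD}$ when $\nu=1$. Below, $C$ denotes absolute constants and $C_\nu$ denotes constants that depend only on $\nu$. Their values may change from line to line.

**Theorem 3.1.** *Let Assumption 1.1 hold and let $\theta\in[1,3/2]$.*

*(i) All inner loops of Algorithm 2.3 are finite, and $f(x_k)$ decreases strictly. Either the algorithm stops at a minimizer, or*

$$\limsup_{k\to\infty}\frac{\|g_k\|}{R(Dk^{-\theta})}\le C,\tag{3.2}$$

*and in particular $g_k\to0$.*

*(ii) In the Hölder case, with $\alpha,\beta$ given by (1.2), every iterate with $k\ge1$ satisfies*

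$$\|g_k\|\le C_\nu R(D)k^{-\alpha},\qquad \min_{1\le i\le k}\|g_i\|\le C_\nu R(D)k^{-\beta}.\tag{3.3}$$

*(iii) In the Hölder case, let $0<\varepsilon<\|g_0\|$ and $X=2+R(D)/\varepsilon$. After Step 0, an iterate with $\|g_k\|\le\varepsilon$ is found with at most $C_\nu X^{1/\beta}$ gradient evaluations and $C_\nu X^{1/\beta}\log X$ function evaluations.*

We prove the theorem by studying a step, a cycle and a stage in turn. Assumption 1.1 holds throughout. Since it restricts the gradient only on $\Omega$, we first give local forms of two standard estimates.

**Lemma 3.2.** *Let $f(x)<f(x_0)$, $g=\nabla f(x)$ and $b>0$.*

*(a) If $\|s\|\le b/R(b)$ and $f(x)+g^Ts+\|s\|R(b)\le f(x_0)$, then*

$$f(x+s)\le f(x)+g^Ts+\|s\|R(b).$$

*(b) If $b\le E\le f(x_0)-f(x)$ and $v\in\partial_{tb}f(x)$, then*

$$\|v-g\|\le(1+t)\Big(R(b)+\frac bE\min\{\|v\|,\|g\|\}\Big).$$

*Proof.* (a) Let $t$ be the largest number in $[0,1]$ with $x+ts\in\Omega$. Since $\Omega$ is convex, (3.1) gives

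$$f(x+ts)\le f(x)+t\big(g^Ts+\|s\|R(b)\big).$$

If $t<1$, the right side is less than $f(x_0)$, which contradicts the choice of $t$.

(b) Suppose $v\ne g$. Put

$$d=\frac{v-g}{\|v-g\|},\qquad \sigma=\min\{\|v\|,\|g\|\},\qquad r=\frac{b}{R(b)+b\sigma/E}.$$

Since $g^Td\le v^Td$, we have $g^Td\le\sigma$. Also $r(\sigma+R(b))\le E$. So (a) applies to $s=rd$, and

$$f(x)-tb+rv^Td\le f(x+rd)\le f(x)+rg^Td+rR(b).$$

Hence $\|v-g\|\le tb/r+R(b)$, which implies the claim. $\square$

**Lemma 3.3.** *Algorithm 2.1 terminates. Its step satisfies $f(x+s)<f(x)$ and*

$$f(x)-2f(x+s/2)+f(x+s)\le5b.\tag{3.4}$$

*Proof.* The function $h$ is convex, with $h(0)=0$ and $-\|g\|<h'(0)\le0$. It tends to infinity because $f$ is bounded below. Both $h(t)/t$ and $t/\eta(t)$ are nondecreasing, so $h/\eta$ is nondecreasing where it is nonnegative.

The regular radii therefore form an interval $[t_1,t_2]$ with $0<t_1<t_2$. We have $h<\eta/2$ on $(0,t_1)$ and $h>\eta$ beyond $t_2$. The bracket $[\Delta_l,\Delta_u]$ always contains $[t_1,t_2]$, so both the doubling and the bisection are finite. At the returned radius,

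$$f(x+s)-f(x)=h(\Delta)-\Delta\|q\|\le-\Delta\|q\|/2.$$

On $[0,b/\|g\|]$ we have $h>-b$. If a radius $t$ is doubled, then $h(t)>-b$, and convexity gives $h\ge-2b$ on $[t,2t]$. Thus $h\ge-2b$ on $[0,\Delta]$. The left side of (3.4) equals $h(\Delta)-2h(\Delta/2)$, which is at most $b+4b$. $\square$

A superscript $+$ denotes the value after a step.

**Lemma 3.4.** *Whenever Step 1 of a cycle is entered,*

$$p\in\partial_bf(x),\quad q\in\partial_\delta f(x),\quad q^T(p-q)\ge0,\quad q^T(g-q)\ge0.\tag{3.5}$$

*Every step decreases $f$, and $\|q\|$ never increases. A cycle has at most $L$ regular steps and at most $2L$ other steps, and $\delta\le Lb$ throughout.*

*Proof.* The relations (3.5) hold initially. The last two, and the monotonicity of $\|q\|$, follow from the least norm property in Step 4. In particular, Algorithm 2.1 is always applicable.

After a short or regular step we have $p^+=g^+$, and $q\in\partial_{\delta^+}f(x^+)$ by (2.1). Hence $\delta^+\ge0$, and both inclusions persist.

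For a damping step, $h_q(s)=h_p(s)-b\le-b/2$ and $q^Ts\le0$. So $f$ decreases and $q\in\partial_{\delta^+}f(x^+)$. By (2.1), $p\in\partial_{(1+\mu)b}f(x^+)$, and therefore $p^+\in\partial_{(1-\mu^2)b}f(x^+)$. As $\delta^+\ge b$, the convex set $\partial_{\delta^+}f(x^+)$ contains $q$, $p^+$ and $g^+$. So it contains $q^+$.

A regular step increases $\delta$ by at most $b$, and every other step decreases it by at least $b/2$. Since $\delta\ge0$, the remaining claims follow. $\square$

In the next two lemmas we consider a cycle that starts at a point with $f(x)\le f(x_0)-E$, where $b\le E/40$. Let $G$ be the gradient norm at that point, so that $\|q\|\le G$ during the cycle. Put

$$V=R(b)+\chi+bG/E.$$

**Lemma 3.5.** *Every step satisfies $\|g^+-q\|\le33V$, and every short or regular step satisfies $\|g^+-q\|\le28V$. Whenever Step 2 is reached, $\|g-q\|\le14V$.*

*Proof.* Let $y$ be an iterate of the cycle and let $v\in\partial_{tb}f(y)$. If $v$ or $\nabla f(y)$ lies within $28V$ of $q$, then Lemma 3.2(b) and $b/E\le1/40$ give

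$$\|v-\nabla f(y)\|\le2(1+t)V.\tag{3.6}$$

We show by induction that $\|w\|\le28V$ whenever Step 1 is entered, and prove the claims along the way. Initially $w=0$. Under the induction hypothesis, (3.6) gives $\|g-p\|\le4V$.

First suppose that a damping step is taken. Then $p\in\partial_{3b/2}f(x^+)$, so $\|g^+-p\|\le5V$ and $\|g^+-q\|\le33V$. If $\mu>0$, convexity gives $(g^+-p)^Ts\ge h_p(s)=\mu b$, that is,

$$w^T(g^+-p)\le-\mu\|w\|^2 .$$

Since $0\le\mu\le1/2$, in all cases

$$\|p^+-q\|^2\le(1-2\mu^2)\|w\|^2+25\mu^2V^2\le(28V)^2.\tag{3.7}$$

Also $\|p^+-g^+\|\le5V$. Because $q^+\in\operatorname{conv}\{q,p^+,g^+\}$, we obtain $\|w^+\|\le28V$.

Now suppose that Step 2 is reached. If $\delta<2b$, then $\|g-q\|\le6V$ by (3.6). If $\|w\|\le\chi$, then $\|g-q\|\le5V$. Otherwise the trial step $s$ was rejected, and we claim that $\|w\|<10V$. Indeed, if $\|w\|\ge10V$, then $\|s\|\le b/R(b)$ and

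$$g^Ts+\|s\|R(b)\le p^Ts+5V\|s\|\le p^Ts+b/2<0,$$

where we used $p^Ts\le-b$. Lemma 3.2(a) would then give $h_p(s)\le b/2$, a contradiction. So $\|g-q\|\le14V$ in all three cases.

Finally, suppose that Step 3 follows, and let $v=\nabla f(x+s/2)$. This vector is used only in the proof. By (2.1),

$$v\in\partial_{\delta_1}f(x),\qquad v\in\partial_{\delta_2}f(x+s),$$

where $\delta_1,\delta_2\ge0$ and $\delta_1+\delta_2$ is the left side of (3.4). Applying (3.6) at $x$ gives $\|v-g\|\le2(1+\delta_1/b)V\le12V$. Hence $\|v-q\|\le26V$, and (3.6) applies at $x+s$ too. Thus

$$\|g^+-q\|\le14V+2\Big(2+\frac{\delta_1+\delta_2}{b}\Big)V\le28V.$$

Here $p^+=g^+$ and $q^+$ lies between $q$ and $g^+$, so $\|w^+\|\le28V$. $\square$

The next lemma produces the exponent $3/2$. Most regular steps cannot be very long, and the model error made in such a step forces $q$ to become shorter.

**Lemma 3.6.** *Let $\|z\|\le\chi$, and suppose that $f(x)-z^Tx$ decreases by at most $\Gamma\ge0$ between the start and the end of the cycle. Put $\Lambda=2+\Gamma/(Lb)$. Then, at the end of the cycle,*

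$$\|q\|\le\max\Big\{\tau,\ \chi+\frac{160(\Lambda V+\sqrt\Lambda\,G)}{\sqrt L}\Big\}.\tag{3.8}$$

*Proof.* We may assume that $L$ regular steps are taken and that $e=\|q\|-\chi$ stays positive. A step changes $f(x)-z^Tx$ by $h_q(s)+(q-z)^Ts$. This change is at most $b/2$ for a damping step, because $q^Ts\le0$ and $\|w\|>\chi$. It is negative for a short step, and at most $b-\Delta e$ for a regular step of length $\Delta$. By Lemma 3.4,

$$\sum_{\text{regular steps}}\Delta e\le\Gamma+2Lb=\Lambda Lb.$$

So at least $L/2$ regular steps satisfy $\Delta e\le2\Lambda b$.

Consider such a step, and put $\kappa=1/(4\Lambda)$. By convexity,

$$\frac{q^T(q-g^+)}{\|q\|}=\frac{(g^+-q)^Ts}{\Delta}\ge\frac{h_q(s)}{\Delta}\ge\min\Big\{\frac b{2\Delta},\frac{\|q\|}4\Big\}\ge\kappa e .$$

Let $Z=(28V)^2+\kappa G^2$ and $t=\kappa e\|q\|/Z\in[0,1]$. By Lemma 3.5,

$$\|q^+\|^2\le\|q+t(g^+-q)\|^2\le\|q\|^2-2t\kappa e\|q\|+t^2Z=\|q\|^2\Big(1-\frac{\kappa^2e^2}{Z}\Big).$$

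Since $\|q\|\ge e$, it follows that $e-e^+\ge\kappa^2e^3/(2Z)$. Therefore

$$\frac1{(e^+)^2}-\frac1{e^2}\ge\frac{2(e-e^+)}{e^3}\ge\frac{\kappa^2}{Z}.$$

No step increases $e$. Its final value thus satisfies $e^2\le2Z/(\kappa^2L)$, which gives (3.8). $\square$

We now turn to a stage with parameters $N$ and $E$. From here on, $G$ and $G^+$ denote the gradient norms at its start and end, and $E^+$ denotes the value of $E$ in the next stage. Put

$$u=\frac{E^+}{E}\ge1,\qquad R_j=R(b_j),\qquad U=R_0N^{\theta-3/2},$$

$$T=R_J+N^{-1/2}\sum_{j=1}^J(j+1)R_j .$$

Since $\sum_{j=1}^J(j+1)\le2\sqrt N$, we have $T\le3R_0$. Clearly $U\le R_0$.

We need two bounds for Step 0. Let $E_1=f(x_0)-f(x_1)$. By (2.3), the linearization error of that step lies in $[\Delta\|g_0\|/4,\,E_1]$. Hence $\omega(\Delta)\ge\|g_0\|/4$ and $g_0\in\partial_{E_1}f(x_1)$. Let $r\omega(r)=E_1$. If $r\ge\Delta$, then $R(E_1)\ge\omega(\Delta)$. If $r<\Delta$, then $R(E_1)=E_1/r\ge\|g_0\|/2$. This and Lemma 3.2(b) with $b=E=E_1$ give

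$$\|g_0\|\le4R(E_1),\qquad\|g_1\|\le14R(E_1).\tag{3.9}$$

By (3.1) it follows that $\tau\le160U$ in every stage.

**Lemma 3.7.** *Every iterate $x_k$ produced in the stage satisfies*

$$k\le24N,\qquad\|g_k\|\le C(G+R_0).\tag{3.10}$$

*Moreover,*

$$G^+\le C\Big(U+T+G/N+\min\big\{G,\ u(U+N^{-1/4}G)\big\}\Big).\tag{3.11}$$

*Proof.* A stage has at most $3\sum_jL_j\le12N$ steps. Since $N$ doubles from stage to stage, $k\le24N$.

For cycle $j$, let $G_j$ be the initial gradient norm, $V_j$ the value of $V$, and $P_j$ the final value of $\|q\|$. Thus $G_0=G$, and we put $G_{J+1}=G^+$.

In cycle $0$ we apply Lemma 3.6 with $z=0$ and $\Gamma=E^+-E$. Then $\Lambda\le40uN^{\theta-1}$ and $V_0=R_0+G/(40N^\theta)$. Using $\theta\le3/2$, $\tau\le160U$ and $P_0\le G$, we get

$$P_0\le C\min\big\{G,\ u(U+N^{-1/4}G)\big\}.\tag{3.12}$$

Let $Q_j=\max\{\tau,G/N,P_0,\dots,P_j\}$ and $Q_{-1}=Q_0$. We claim that, for $0\le j\le J$,

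$$V_j\le2R_j+2Q_{j-1},\qquad G_{j+1}\le28R_j+29Q_j.\tag{3.13}$$

The first inequality holds for $j=0$. It implies the second, because $G_{j+1}\le P_j+14V_j$ by Lemma 3.5. For $j<J$, the second inequality and $R_j\le4R_{j+1}$ give

$$V_{j+1}\le R_{j+1}+Q_j+G_{j+1}/160\le2R_{j+1}+2Q_j .$$

This proves (3.13).

In a cycle $j\ge1$, let $z$ be the final vector $q$ of cycle $j-1$. By Lemma 3.4, $z\in\partial_\Gamma f(x)$ at the start of cycle $j$, where $\Gamma=L_{j-1}b_{j-1}\le16L_jb_j$. So $f(x)-z^Tx$ cannot decrease by more than $\Gamma$, and Lemma 3.6 applies with $\Lambda\le18$. Together with (3.13) it gives

$$Q_j\le Q_{j-1}+C\,\frac{j+1}{\sqrt N}\,(Q_{j-1}+R_j).$$

The numbers $(j+1)/\sqrt N$, $1\le j\le J$, have sum at most $2$. Hence $Q_J\le C(Q_0+T)$. Now (3.11) follows from (3.12) and from (3.13) with $j=J$.

By Lemma 3.5, the gradient norms in cycle $j$ are at most $G_j+33V_j$. Since $Q_0+T\le C(G+R_0)$, (3.13) also gives (3.10). $\square$

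*Proof of Theorem 3.1.* (i) Finiteness and descent follow from Lemmas 3.3 and 3.4. If the current gradient is nonzero, another step is eventually taken, because $\tau\to0$.

Suppose that the sequence is infinite. The values $E$ are positive, nondecreasing and at most $D$, so $u\le2$ in all late stages. In these stages (3.11) gives

$$G^+\le C(R_0+N^{-1/4}G).$$

By (3.1), the value of $R_0$ in the next stage satisfies $R_0^+\ge R_0/3$. Hence

$$\frac{G^+}{R_0^+}\le C\Big(1+N^{-1/4}\frac G{R_0}\Big).$$

As $N\to\infty$, this implies $\limsup G/R_0\le C$. Since $k\le24N$, we also have $R_0\le3R(Dk^{-\theta})$. So (3.10) yields (3.2).

(ii) In the Hölder case $R_j=4^{-\rho j}R_0$. Since $J>N^{1/4}-1$ and $\theta\ge1$,

$$T\le C_\nu R_0N^{-1/2}\le C_\nu U .$$

Furthermore,

$$R_0=R(E/40)N^{-\alpha},\qquad U=R(E/40)N^{-\beta},\qquad \alpha\le\beta\le1 .$$

So the next value of $U$ satisfies $U^+\ge u^\rho U/2$. Put $\gamma=G/U$. The inequality $\min\{a,a'\}\le a^{1-\rho}(a')^\rho$ gives

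$$\min\big\{\gamma,\ u(1+N^{-1/4}\gamma)\big\}\le u^\rho\big(\gamma^{1-\rho}+N^{-\rho/4}\gamma\big).$$

When we divide (3.11) by $U^+$, the factor $u^\rho$ cancels, and

$$\gamma^+\le C_\nu\big(1+\gamma^{1-\rho}+N^{-\rho/4}\gamma\big).$$

By Young's inequality,

$$\gamma^+\le C_\nu+\Big(\frac14+C_\nu N^{-\rho/4}\Big)\gamma .$$

In the first stage $\gamma\le560$, by (3.9) and (3.1). After a number of stages that depends only on $\nu$, the coefficient of $\gamma$ is at most $1/2$. So $\gamma\le C_\nu$ in every stage, and

$$G\le C_\nu R(D)N^{-\beta}.\tag{3.14}$$

The first bound in (3.3) follows from (3.10) and (3.14). The second follows from (3.14) and $k\le24N$, because $G$ is the gradient norm at an earlier iterate. For $k=1$ both follow from (3.9).

(iii) By (3.14) and $\beta\ge3\rho/2$, every stage begun before the required iterate is found has $N\le C_\nu X^{1/\beta}$. This bounds the number of gradient evaluations.

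The number of trials is unchanged by scaling $x$ and $f$, so let $M=D=1$. Then $\|\nabla f\|\le2$ wherever $f<f(x_0)$. Otherwise, by Lemma 3.2(a) with $b=1$, a unit step along the negative gradient would decrease $f$ by more than $1$.

Consider one call of Algorithm 2.1, with $P=\|q\|\le\|g\|\le2$ and with $t_1,t_2$ as in Lemma 3.3. The step of length $t_2$ decreases $f$ by at least $t_2P/2$. Hence $t_2\le2/P$, and on $[0,t_2]$ we have $h'(t)\le4$ and $h(t)\le t^{1+\nu}$. If $\eta(t_1)<b$, then $h(t_1)=t_1P/4$, so $t_1^\nu\ge P/4$. Consequently,

$$t_2-t_1\ge\frac{h(t_2)-h(t_1)}4\ge\frac{\eta(t_1)}8\ge\frac18\min\big\{b,\ (P/4)^{1+1/\nu}\big\}.$$

The first radius lies in $[b/2,1/P]$, and no radius exceeds $4/P$. So the call makes at most $C_\nu\log(2+1/b+1/P)$ trials.

We have $P>\tau>\varepsilon N^{-3/2}$, and $E\ge(\varepsilon/4)^{1/\rho}$ by (3.9). Thus cycle $j$ uses at most $C_\nu L_j(j+\log X)$ function values, including the damping trials. Since $\sum_jjL_j\le CN\log(2N)$, a stage uses at most $C_\nu N\log X$ function values. Summing over the stages completes the proof. $\square$

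The quasi-Newton step of [1] can be retained as an option. In Step 3 of Algorithm 2.2 one may first try any step $s$, and accept it as a short step if it satisfies (3.4), $h_q(s)\le-b$ and $q^Ts+\chi\|s\|\le0$. The test costs two function values. Such a step decreases $f$, $\delta$ and the function $f(x)-z^Tx$ of Lemma 3.6, so the proofs are unchanged.

## 4 Worst Case Examples

We now show that the exponents (1.2) are sharp. The examples apply to every sequence with

$$x_{k+1}\in x_0+\operatorname{span}\{g_0,\dots,g_k\},\tag{4.1}$$

whatever storage and however many function values are used to generate it. This includes Algorithm 2.3, the method of [1], conjugate gradient methods, and BFGS and L-BFGS started from multiples of the identity. As before, $\rho=\nu/(1+\nu)$ and $R(D)=M^{1/(1+\nu)}D^\rho$.

**Theorem 4.1.** *Let $0<\nu\le1$, $\theta\in[1,3/2]$, $M,D>0$ and $A\ge1$. Let $K\ge1$ be an integer and $n=\lceil2K/\rho\rceil$. There is a convex function $f$ on $\mathbb R^{n+1}$, with $f(0)-\inf f\le D$ and with a gradient that is $\nu$-Hölder continuous everywhere with constant $M$, that has the following property. Every sequence (4.1) with $x_0=0$ and*

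$$\|g_k\|\le A\,R(D)k^{-\alpha},\qquad k=1,\dots,K,\tag{4.2}$$

*satisfies*

$$\min_{0\le k\le K}\|g_k\|\ge\frac{\rho^{3/2}}{26\,(24A)^{1/\nu}}\,R(D)K^{-\beta}.\tag{4.3}$$

*Proof.* By scaling, let $M=D=1$. Put

$$B=(24A)^{1/\nu},\qquad r=\sqrt3\,BK^{-\alpha/\nu},\qquad c=n^{3/2}r,\qquad\lambda=\frac1{2c}.$$

Since $K\le n\le3K/\rho$ and $\beta=3/2-\alpha/\nu$,

$$24K^\beta\le c\le9\rho^{-3/2}BK^\beta.\tag{4.4}$$

Write $x=(\xi,\zeta_1,\dots,\zeta_n)$ and define the affine map $a(x)\in\mathbb R^{n+1}$ by

$$a_0(x)=\xi-c,\qquad a_j(x)=\frac{\xi}{\sqrt n}+\zeta_j-jr\quad(1\le j\le n).$$

With $a_+$ denoting the componentwise positive part, let

$$f(x)=-\lambda\xi+\frac{\|a(x)_+\|^{1+\nu}}{12(1+\nu)}.\tag{4.5}$$

This function is convex. Put $y=\|a_+\|^{\nu-1}a_+/12\ge0$, with $y=0$ if $a_+=0$. Then

$$\nabla f(x)=\Big(-\lambda+y_0+\frac1{\sqrt n}\sum_{j=1}^ny_j,\ y_1,\dots,y_n\Big).\tag{4.6}$$

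We first check the constants of $f$. For $\|z\|\ge\|z'\|>0$,

$$\big\|\,\|z\|^{\nu-1}z-\|z'\|^{\nu-1}z'\big\|\le\|z\|^{\nu-1}\big(\|z-z'\|+\|z\|-\|z'\|\big)\le4\|z-z'\|^\nu,$$

and the bound extends to $z'=0$ by continuity. The positive part is nonexpansive, and the linear part of $a$ has norm at most $\sqrt3$. So the Hölder constant of $\nabla f$ is at most $4\cdot3/12=1$. Also $f(0)=0$, and since $12\lambda\le1$,

$$f(x)\ge-\lambda\xi+\frac{(\xi-c)_+^{1+\nu}}{12(1+\nu)}\ge-\lambda c-\lambda(12\lambda)^{1/\nu}\ge-1 .$$

Now let a sequence satisfy (4.1) and (4.2). By (4.4), $\lambda\le k^{-\alpha}$ for $1\le k\le K$. By (4.6) and $y\ge0$, we have $\|y\|\le\|\nabla f(x)\|+\lambda$. Therefore

$$\|a(x_k)_+\|\le Bk^{-\alpha/\nu}.\tag{4.7}$$

Let $n_k$ be the largest $j\ge1$ such that $a_j(x_i)>0$ for some $i\le k$, and let $n_k=0$ if there is none. Then $n_0=0$. By (4.1) and (4.6), the point $x_k$ has $\zeta_j=0$ for all $j>n_{k-1}$.

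Suppose that $l=n_k-n_{k-1}\ge1$. Then $a_{n_k-i}(x_k)>ir$ for $0\le i<l$, so

$$\|a(x_k)_+\|^2\ge r^2(l-1)^3/3 .$$

Comparing this with (4.7) and using $\alpha/\nu\le\frac32(1-\rho)$, we obtain $l\le1+(K/k)^{1-\rho}$. Summing over $k$ gives

$$n_K\le K+K/\rho<n .$$

Thus at every $x_k$ with $k\le K$ we have $\zeta_n=0$ and $a_n\le0$. This means that $\xi\le c$, so $y_0=0$. By (4.6), the inner product of $g_k$ with the vector $(-1,n^{-1/2},\dots,n^{-1/2})$ then equals $\lambda$. That vector has norm $\sqrt2$, so $\|g_k\|\ge\lambda/\sqrt2$. Now (4.3) follows from (4.4). $\square$

Hence a method of the form (4.1) that guarantees the first bound in (3.3) cannot guarantee a better order in the second. Conversely, a larger exponent $\alpha$ corresponds to a larger $\theta$ and forces a smaller $\beta$, up to the limit $\theta=3/2$. At that limit $\alpha=\beta=3\nu/(2+2\nu)$, so no such method has a dimension-free guarantee $\|g_k\|\le\varepsilon_kR(D)$ with $\varepsilon_k=o(k^{-3\nu/(2+2\nu)})$.

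## 5 Conclusions

We have given a trust region method in a two-dimensional subspace whose gradients tend to zero for every convex function that is bounded below and has a uniformly continuous gradient on the initial level set. For each Hölder exponent, and without knowing it, the method attains the best dimension-free order for the whole gradient sequence that is possible with steps in the span of the gradients. Under the hypotheses of [1], the conclusion $g_k\to0$ becomes

$$\|g_k\|\le C\sqrt{MD}\,k^{-3/4}\quad\text{for all }k\ge1 .$$

The results are theoretical. The constants in our proof are large, and we have made no numerical tests. We do not know whether the logarithm in the number of function evaluations can be removed, and we have not determined the exact rate of the unmodified algorithm of [1].
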